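\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\eps}{\varepsilon}

\title{\bf Jacobi's Theorem for Risk-Sensitive Control with Degenerate Noise: Differentiability along Controllable Optimal Trajectories, and a Nowhere $C^1$ Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
In the calculus of variations, Jacobi's theorem implies that the value function $V$ is smooth near an optimal trajectory after the initial time. We study what remains of this for risk-sensitive control of degenerate diffusions with $C^2$ data and bounded costs. Suppose that the linearized system is controllable through the noise and the control together, or that the initial state lies outside a Lebesgue null set. Then, almost surely, $V$ is differentiable in the state along the optimal trajectory, and its gradient is the adjoint process. The remainder is $o(r^2\psi(r))$ for every nonincreasing $\psi$ with $\int_0dr/(r\psi(r))<\infty$, and this test is sharp. The stronger classical conclusions are false. We construct a planar problem with $C^\infty$ data, a uniformly convex Lagrangian and one Brownian motion, with a diffusion coefficient depending on time and state, whose value function is $C^1$ on no open set throughout a time interval. In the same problem, $V$ fails to be twice differentiable along a whole arc of an optimal trajectory.

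\section{Introduction}

The \emph{maximum principle} (MP) and the \emph{dynamic programming principle} (DPP) are linked by the formula
\begin{equation}\label{pV}
p_s=V_x(s,\bar X_s),
\end{equation}
where $p$ is the adjoint process, $V$ the value function and $\bar X$ an optimal trajectory. With degenerate noise, $V$ may have \emph{kinks}, that is, points where it is not differentiable in $x$. Zhou \cite{Z,YZ} therefore replaced \eqref{pV} by
\begin{equation}\label{incl}
\{p_s\}\times[P_s,\infty)\subseteq D^{2,+}_xV(s,\bar X_s),\qquad
D^{2,-}_xV(s,\bar X_s)\subseteq\{p_s\}\times(-\infty,P_s],
\end{equation}
where $P$ is the second-order adjoint process. Nie, Shi and Wu \cite{NSW} obtained \eqref{incl} for recursive costs, and Dong and Shi \cite{DS}, whose paper is our starting point, for risk-sensitive costs. These inclusions do not tell us whether an optimal trajectory actually meets a kink, or whether the subjet in \eqref{incl} contains anything.

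In two extreme cases the answer is classical. Consider the uniformly convex problem
\begin{equation}\label{model}
dX_s=[b_0(s,X_s)+u_s]\,ds+\sigma(s,X_s)\,dW_s,\qquad\text{running cost }\ \tfrac12|u|^2+f_0(s,x),
\end{equation}
with smooth data. If $\sigma\sigma^\top$ is uniformly positive, $V$ is smooth. If $\sigma=0$, then $V$ is smooth outside a closed null set, and optimal trajectories stay away from this set after the initial time \cite{F,CS}. This is the dynamic programming form of Jacobi's theorem on conjugate points. For other deterministic problems, see \cite{CF} on differentiability along optimal trajectories, \cite{CFS} on forward propagation of subjets, and \cite{BMN} on generic regularity on an open dense set.

Less is known between these extremes. Evans and Gomes \cite{EG}, and Gomes \cite{G} in a stochastic setting, bound difference quotients of the gradient on average over minimizing measures. Cardaliaguet and Souganidis \cite{CaS} prove regularity along optimal trajectories in mean field control with nondegenerate noise. Hairer, Hutzenthaler and Jentzen \cite{HHJ} show that linear degenerate Kolmogorov equations can lose regularity, which requires coefficients with unbounded derivatives.

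This paper makes three contributions.

(1) We prove \eqref{pV}, almost surely, at all times at which the linearized system has become controllable. For almost every initial state no controllability is needed. The control domain may be nonconvex, and the diffusion may be degenerate and controlled (Theorem \ref{T1}).

(2) We determine the remainder in \eqref{pV} by an integral test which is sharp in this class of problems. In particular, the subjet in \eqref{incl} can be nonempty at the initial time and almost surely empty later (Theorem \ref{T2}).

(3) We show that the regularity theory shared by the two extreme cases of \eqref{model} breaks down between them. Even when all derivatives of the data are bounded, kinks can be dense in the state space, and the second derivative can fail to exist along an optimal trajectory (Theorem \ref{T3}). By (1), optimal trajectories nevertheless avoid this dense set after the initial time.

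The estimate behind (1) uses symmetric perturbations in the spirit of \cite{EG,G}, and Bismut's shift of the Brownian motion \cite{B}. The construction in (3) uses noise tangent to a kink. That such noise need not prevent singularities is known for Burgers' equation with transverse viscosity \cite{CGM}. Here we use it to prolong a kink along any prescribed curve.

Section 2 states the problem, and Section 3 collects what we need from the MP and the DPP. Section 4 contains the main results, Section 5 two examples, and Section 6 concluding remarks. The main results are proved in the Appendix.

\emph{Notations.} $C_b^\infty$ denotes the smooth functions that are bounded together with all their derivatives. The columns of $\sigma$ are $\sigma^j$, and $e_i$ are the coordinate vectors. The sets $D^{1,+}$ and $D^{2,\pm}$ are the usual superdifferential and second-order jets \cite{YZ}. A function is \emph{twice differentiable} at a point if it has a second-order Taylor expansion there. Positive constants $c,C$ may change from line to line.

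\section{Problem statement and preliminaries}

Fix $T>0$, a risk parameter $\mu>0$ and a compact set $U\subset\R^m$. An admissible control on $[t,T]$ consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional Brownian motion $W$ for that filtration, and a progressively measurable $U$-valued process $u$. This includes the Brownian-adapted controls of \cite{DS}. The state, cost and value function are
\begin{gather*}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x\in\R^n,\\
J(t,x;u)=\frac1\mu\log\E\exp\Big\{\mu\int_t^Tf(s,X_s,u_s)\,ds+\mu h(X_T)\Big\},\qquad V(t,x)=\inf_uJ(t,x;u).
\end{gather*}

\noindent{\bf Assumption 1.} The functions $b,\sigma,f,h$ are continuous, and $f,h$ are bounded. All four have bounded continuous first and second derivatives in $x$.

\smallskip
\noindent{\bf Assumption 2.} For some fixed $m_0\in\{0,\dots,m\}$, the functions $b,\sigma,f$ are defined for $u$ near $U$ and are $C^2$ in $(x,u_1,\dots,u_{m_0})$. These derivatives grow at most polynomially in $x$, uniformly on $[0,T]\times U$.

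\smallskip
The choice $m_0=0$ is allowed and is understood to impose nothing.

We use some standard facts about a semiconcave function $g$; see \cite{CS} and \cite[Chapter 13]{RW}. Put
\[
\Delta_g(x,r)=r^{-2}\max_{|\xi|=r}\,[2g(x)-g(x+\xi)-g(x-\xi)].
\]
The subjet $D^{2,-}g(x)$ is nonempty if and only if the second differences of $g$ at $x$ in the coordinate directions are $O(r^2)$. By Alexandrov's theorem this holds for almost every $x$. If $g$ is twice differentiable at $x$ with Hessian $\Pi$, then $\Delta_g(x,r)$ converges as $r\to0$, and $D^{1,+}g(x+\xi)=g_x(x)+\Pi\xi+o(|\xi|)$.

\section{MP and DPP}

The function $e^{\mu V}$ is the value of a risk-neutral problem with discount rate $-\mu f$. The classical theory \cite{ENJ,FS} therefore gives the following.

\begin{lemma}\label{dpp}
Under Assumption 1, $V$ is the unique bounded continuous viscosity solution of
\[
V_t+\inf_{u\in U}\Big\{f+\langle b,V_x\rangle+\tfrac12\operatorname{tr}(\sigma\sigma^\top V_{xx})+\tfrac\mu2|\sigma^\top V_x|^2\Big\}=0,\qquad V(T,\cdot)=h.
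\]
For every admissible control, also with a random initial state, $\exp\{\mu\int_t^sf\,dr+\mu V(s,X_s)\}$ is a submartingale. An optimal control exists if $U$ is convex, $b$ is affine in $u$, $f$ is convex in $u$, and $\sigma$ does not depend on $u$.
\end{lemma}

Fix an admissible control, and evaluate all coefficients along $(s,X_s,u_s)$. Let $L$ be the invertible matrix process with
\[
dL_s=b_xL_s\,ds+\sum_j\sigma_x^jL_s\,dW^j_s,\qquad L_t=I.
\]
Define right-continuous processes $M,Y,p$ by
\begin{align*}
M_s&=\E\big[e^{\mu\int_t^Tf\,dr+\mu h(X_T)}\,\big|\,\mathcal F_s\big]=e^{\mu\int_t^sf\,dr+\mu Y_s},\\
M_sL_s^\top p_s&=\E\Big[M_T\Big(L_T^\top h_x(X_T)+\int_s^TL_r^\top f_x\,dr\Big)\,\Big|\,\mathcal F_s\Big].
\end{align*}
In the Brownian filtration, $dY=-(f+\frac\mu2|Z|^2)\,ds+Z\,dW$, and It\^o's formula shows that $p$ solves the first-order adjoint equation of \cite{DS,HJX}:
\[
dp=-\Big[b_x^\top p+f_x+\sum_j\Big((\sigma^j_x)^\top q^j+\mu Z^j\big((\sigma_x^j)^\top p+q^j\big)\Big)\Big]ds+q\,dW,\qquad p_T=h_x(X_T).
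\]

\begin{lemma}\label{upper}
Under Assumption 1 there is a constant $K$ such that $V(s,\cdot)$ is $K$-Lipschitz and $V(s,\cdot)-K|\cdot|^2$ is concave. Moreover, for every admissible control, almost surely,
\begin{equation}\label{N}
N_s(\xi):=Y_s+\langle p_s,\xi\rangle+K|\xi|^2-V(s,X_s+\xi)\ge0\qquad\text{for all }s,\xi.
\end{equation}
\end{lemma}

\begin{proof}
Restart the system at time $s$ from $X_s+\xi$ with the same control, and let $Y_s(\xi)$ be its conditional cost. The first two derivatives of the state in $\xi$ have bounded conditional moments of every order. Since $f$ and $h$ are bounded, it follows that $|p_s|\le K$ and $|Y_s(\xi)-Y_s-\langle p_s,\xi\rangle|\le K|\xi|^2$. Lemma \ref{dpp} gives $V(s,X_s+\xi)\le Y_s(\xi)$. This proves \eqref{N} on a countable dense set of $(s,\xi)$ and at $s=T$, hence everywhere by right continuity. The same bounds apply to $J(s,\cdot\,;u)$, uniformly in $u$. Taking the infimum gives the claims about $V$.
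\end{proof}

\section{Main results}

For $i\le m_0$, let $\rho^i_s$ be the largest $\rho\in[0,1]$ with $u_s+[-\rho,\rho]e_i\subset U$. Let $\Xi_s$ be the matrix with columns
\[
\sigma^j,\qquad\rho^i_s\,\sigma^j_{u_i},\qquad\rho^i_s\Big(b_{u_i}-\sum_l\sigma^l_x\sigma^l_{u_i}\Big)\qquad(j\le d,\ i\le m_0).
\]
The controllability Gramian and the reachable space of the linearized system are
\[
G_s=\int_t^sL_r^{-1}\Xi_r\,(L_r^{-1}\Xi_r)^\top dr,\qquad\mathcal R_s=L_s\operatorname{range}G_s.
\]
A \emph{gauge} is a nonincreasing function $\psi:(0,1]\to[1,\infty)$.

\begin{theorem}\label{T1}
Let Assumptions 1 and 2 hold, and let $(\bar X,\bar u)$ be optimal at $(t,x)$. Let $\psi$ be a gauge with
\begin{equation}\label{test}
\int_0^1\frac{dr}{r\psi(r)}<\infty.
\end{equation}
(i) Almost surely, for all $s\in[t,T]$,
\begin{equation}\label{exp}
V(s,\bar X_s+\xi)=V(s,\bar X_s)+\langle p_s,\xi\rangle+o\big(|\xi|^2\psi(|\xi|)\big)\qquad\text{as }\xi\to0\text{ in }\mathcal R_s.
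\end{equation}
In particular, almost surely, $V_x(s,\bar X_s)$ exists and equals $p_s$ at every $s$ for which $G_s$ is invertible.

\noindent(ii) If $D^{2,-}_xV(t,x)\ne\emptyset$, which is the case for almost every $x$, then \eqref{exp} holds with $\R^n$ in place of $\mathcal R_s$.
\end{theorem}

\begin{remark}\rm
The gauge $\psi(r)=(1+|\log r|)^{1+\eps}$ satisfies \eqref{test}. In problem \eqref{model}, suppose that $U$ is a centered ball whose radius exceeds the Lipschitz constant of $V$. The MP gives $\bar u=-p$, an interior point, so $G_s$ is invertible for all $s>t$, whatever $\sigma$ is. Some hypothesis is needed in general: in \cite[Example 5.2]{DS} one has $G_s=0$, and the optimal trajectory stays on a kink.
\end{remark}

The next result shows that \eqref{test} cannot be weakened, even when both hypotheses of Theorem \ref{T1} hold.

\begin{theorem}\label{T2}
Let $\mu>0$, and let $\psi$ be a gauge for which \eqref{test} fails. There is a problem with $n=3$, $d=1$, $T=5$, smooth data satisfying Assumptions 1 and 2, linear dynamics and $f=\frac12|u|^2$, together with an optimal pair at some $(0,x)$, with the following properties. The subjet $D_x^{2,-}V(0,x)$ is nonempty, $G_s$ is invertible for $s\ge1$, and almost surely
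\[
\liminf_{\xi\to0}\frac{V(s,\bar X_s+\xi)-V(s,\bar X_s)-\langle p_s,\xi\rangle}{|\xi|^2\psi(|\xi|)}=-\infty\qquad\text{for all }s\in[2,3].
\]
In particular, $D_x^{2,-}V(s,\bar X_s)=\emptyset$ at these times.
\end{theorem}

Our last result concerns the uniformly convex problem.

\begin{theorem}\label{T3}
Let $\mu>0$, $n=2$, $d=1$, $T=3$ and $h=0$. There are $b_0,\sigma,f_0\in C_b^\infty([0,3]\times\R^2)$ such that problem \eqref{model}, with $U$ any sufficiently large centered ball, has the following properties.

\noindent(i) For every $s\in[0,1]$, the kinks of $V(s,\cdot)$ are dense in $\R^2$.

\noindent(ii) There is an optimal trajectory $\bar X$, starting at a time $t<1$ and deterministic on $[t,1]$, such that $V(s,\cdot)$ is twice differentiable at $\bar X_s$ for no $s\in[t,1]$.
\end{theorem}

\begin{remark}\rm
The constraint $u\in U$ is inactive here. Thus $V$ is the bounded Lipschitz viscosity solution of
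\[
V_t+\tfrac12\sigma^\top V_{xx}\sigma+\tfrac\mu2\langle\sigma,V_x\rangle^2+\langle b_0,V_x\rangle-\tfrac12|V_x|^2+f_0=0,\qquad V(3,\cdot)=0,
\]
and it is $C^1$ on no nonempty open subset of $(0,1)\times\R^2$.
\end{remark}

\section{Some examples}

{\bf Example 5.1.} Let $dX=[FX+\beta(s,u)]\,ds+\sigma\,dW$, where the constant matrices $(F,\sigma)$ satisfy Kalman's rank condition. Take $m_0=0$. Then $G_s$ is invertible for $s>t$. Hence \eqref{pV} holds almost surely for all $s>t$, along every optimal trajectory, for every compact $U$ and all costs satisfying Assumption 1. No density for the optimal state is required.

\medskip
\noindent{\bf Example 5.2.} In deterministic Jacobi theory, the Hessian of $V$ at a regular point is the minimum of the second variation. With degenerate noise this can fail even where $V$ is smooth. Put
\begin{equation}\label{kappa}
k(z)=2e^{-z^2/2},\qquad\kappa(z)=\min_{z'}\big\{\tfrac12(z'-z)^2+k(z')\big\}.
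\end{equation}
For $z>0$ the minimizer is positive and solves $z=z'(1-2e^{-z'^2/2})$. Hence $z'>z_0:=\sqrt{2\log2}>1$. For $z=0$ the minimizers are $\pm z_0$. Since $k''>0$ on $[z_0,\infty)$, the even function $\kappa$ is smooth with bounded derivatives on $[0,\infty)$, and $\kappa'(0+)=-z_0$.

Let $n=1$, $T=2$, $f=\frac12u^2$, $h=k$, and let $U$ be a large centered interval. Take $dX=u\,ds+\gamma(s)\,dW$, where $\gamma$ is smooth, positive on $[0,1)$ and zero on $[1,2]$. Every optimal trajectory from time $0$ has $|\bar X_2|\ge z_0$. Let $\mathbf Q$ have density proportional to $M_T$. For every bounded adapted $v$, dropping a nonnegative variance term gives
\[
\frac{d^2}{d\eps^2}J(0,x+\eps;\bar u+\eps v)\Big|_{\eps=0}\ge\E^{\mathbf Q}\Big[\int_0^2v^2ds+k''(\bar X_2)\Big(1+\int_0^2v\,ds\Big)^2\Big]\ge0.
\]
However, $V(0,\cdot)$ is smooth by parabolic regularity, is positive, and tends to $0$ at infinity. So $V_{xx}(0,\cdot)<0$ on some interval.

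\section{Concluding remarks}

Under linearized controllability, or from almost every initial state, the first-order relationship between the MP and the DPP holds in its classical form. The second-order and local regularity statements of Jacobi's theory do not carry over to degenerate noise.

Two questions are left open. The diffusion in Theorem \ref{T3} depends on time and state and is not analytic, and we do not know whether dense kinks can occur for constant $\sigma$ or analytic data. Also, the control in Theorem \ref{T2} acts only during part of the horizon, so the best gauge within the smaller class \eqref{model} remains to be found.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{T1}}

Write $(X,u)$ for the optimal pair. The submartingale in Lemma \ref{dpp} has constant mean, so it equals $M$. Thus $Y_s=V(s,X_s)$. The function $N_s$ in \eqref{N} is therefore nonnegative, convex, and zero at the origin.

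\medskip
\noindent\emph{Step 1. Variational equations.} A \emph{variation} is a triple $(\xi_t,v,k)$, with each entry bounded by $1$, of the following kind.
\begin{itemize}
\item $\xi_t\in\R^n$, and $\xi_t=0$ unless $D^{2,-}_xV(t,x)\neq\emptyset$.
\item $v$ is progressively measurable with values in $\operatorname{span}(e_1,\dots,e_{m_0})$, and $u+\eps v\in U$ for $|\eps|\le1$.
\item $k$ is a deterministic Borel function with values in $\R^d$.
\end{itemize}
For $|\eps|\le1$, define
\begin{gather*}
dX^\eps=b(s,X^\eps,u+\eps v)\,ds+\sigma(s,X^\eps,u+\eps v)(dW+\eps k\,ds),\qquad X_t^\eps=x+\eps\xi_t,\\
\Lambda^\eps_s=\exp\Big\{\mu\int_t^sf(r,X^\eps,u+\eps v)\,dr-\eps\int_t^sk\,dW-\frac{\eps^2}2\int_t^s|k|^2dr\Big\}.
\end{gather*}
By Girsanov's theorem and Lemma \ref{dpp}, $\Lambda_s^\eps e^{\mu V(s,X^\eps_s)}$ is a $\Pb$-submartingale. The usual moment estimates give
\begin{equation}\label{tay}
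X^\eps=X+\eps\xi+O(\eps^2),\qquad\Lambda^\eps=\Lambda^0+\eps\lambda+O(\eps^2)
\end{equation}
in $L^q(\Omega;C[t,T])$ for every $q<\infty$. Here $\lambda$ is the derivative of $\Lambda^\eps$ at $\eps=0$, and
\[
d\xi=(b_x\xi+b_uv+\sigma k)\,ds+\sum_j(\sigma_x^j\xi+\sigma_u^jv)\,dW^j.
\]

\noindent\emph{Step 2. A maximal inequality.} Let $\tau\in[t,T]$ be a stopping time. Add the submartingale inequalities at $\tau$ for $\eps$ and $-\eps$, and insert \eqref{tay}. Since $e^{\mu V}$ is bounded and Lipschitz in $x$, the two terms containing $\lambda$ sum to $O(\eps^2)$. We obtain
\[
\E\Big[\Lambda^0_\tau\sum_\pm e^{\mu V(\tau,X_\tau\pm\eps\xi_\tau)}\Big]\ge\sum_\pm e^{\mu V(t,x\pm\eps\xi_t)}-C\eps^2\ge2\,\E M_\tau-C\eps^2.
\]
The last inequality uses the condition on $\xi_t$ and the identity $\E M_\tau=e^{\mu V(t,x)}$.

Put $a_\pm=V(\tau,X_\tau\pm\eps\xi_\tau)-V(\tau,X_\tau)$. The last display says that
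\[
\E\big[M_\tau(2-e^{\mu a_+}-e^{\mu a_-})\big]\le C\eps^2.
\]
The variables $a_\pm$ are bounded and $|a_\pm|\le K|\eps\xi_\tau|$. Hence
\[
2-e^{\mu a_+}-e^{\mu a_-}\ge\mu\big[N_\tau(\eps\xi_\tau)+N_\tau(-\eps\xi_\tau)\big]-C\eps^2|\xi_\tau|^2.
\]
Since $N\ge0$ and $c\le M\le C$, it follows that $\E[N_\tau(\eps\xi_\tau)+N_\tau(-\eps\xi_\tau)]\le C\eps^2$. Taking $\tau$ to be a first passage time, we get, for every $\ell>0$,
\begin{equation}\label{max}
\Pb\Big(\sup_{s}\big[N_s(\eps\xi_s)+N_s(-\eps\xi_s)\big]>\ell\eps^2\Big)\le C/\ell.
\end{equation}

Condition \eqref{test} is equivalent to $\sum_j1/\psi(2^{-j})<\infty$. Apply \eqref{max} with $\eps=2^{-j}$ and $\ell=\delta\psi(2^{-j})$, for each rational $\delta>0$. The Borel--Cantelli lemma gives
\begin{equation}\label{bc}
\sup_sN_s(\pm2^{-j}\xi_s)=o\big(4^{-j}\psi(2^{-j})\big)\qquad\text{almost surely.}
\end{equation}

\noindent\emph{Step 3. Countably many variations span $\mathcal R_s$.} Consider the variations $(0,0,\mathbf 1_{[t,a]}e_j)$ and $(0,\mathbf 1_{[t,a]}\rho^ie_i,0)$ with $a$ rational. By It\^o's formula,
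\[
d(L^{-1}\xi)=L^{-1}\Big[\sigma k+\Big(b_u-\sum_j\sigma_x^j\sigma_u^j\Big)v\Big]ds+\sum_jL^{-1}\sigma_u^jv\,dW^j.
\]
Thus $L_s^{-1}\xi_s=H_{s\wedge a}$, where $H=\int_t^\cdot\alpha\,dr+\int_t^\cdot\beta\,dW$ is one of finitely many continuous semimartingales. The vectors $\alpha$ and the columns of the matrices $\beta$ together include all columns of $L^{-1}\Xi$.

Write $m=\int_t^\cdot\beta\,dW$ and $Q=\int_t^\cdot\beta\beta^\top dr$. Since $(\delta I+Q)^{-1}$ is nonincreasing, It\^o's formula yields
\[
\E\big[m_r^\top(\delta I+Q_r)^{-1}m_r\big]\le\E\log\det(I+Q_r/\delta).
\]
Multiply by $\delta$ and let $\delta\to0$. This shows that, almost surely, $m_r\perp\ker Q_r$ for all rational $r$. Also, almost surely, $Q$ is the uniform limit of the discrete quadratic variations of $H$ along a fixed sequence of partitions.

Work outside these null sets. Fix $s$, and let $\eta$ be orthogonal to all the vectors $L_s^{-1}\xi_s$. Then $\eta^\top H=0$ on $[t,s]$. It follows successively that $\eta^\top Q_s\eta=0$, that $\eta^\top m=0$ on $[t,s]$, and that $\eta^\top\alpha=0$ almost everywhere on $[t,s]$. Hence $G_s\eta=0$. So the span of the vectors $\xi_s$ contains $\mathcal R_s$.

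In case (ii) we also use the variations $(e_i,0,0)$. They give $\xi_s=L_se_i$, and these vectors span $\R^n$.

\medskip
\noindent\emph{Step 4. Completion of the proof.} Fix an outcome for which Step 3 applies and \eqref{bc} holds for all these variations. Fix $s$, and choose among the vectors $\xi_s$ a basis $\xi^1,\dots,\xi^l$ of their span. There is $C\ge1$ such that a vector $\xi$ in this span lies in the convex hull of the points $\pm2^{-j}\xi^i$ whenever $2^{-j}\ge C|\xi|$. Choose $j$ with $C|\xi|\le2^{-j}<2C|\xi|$. Convexity of $N_s$, \eqref{bc} and monotonicity of $\psi$ give
\[
0\le N_s(\xi)=o\big(|\xi|^2\psi(|\xi|)\big).
\]
Since $\psi(0+)=\infty$, this proves \eqref{exp}. Differentiability follows by taking a logarithmic gauge. \qed

\subsection{Proof of Theorem \ref{T2}}

\emph{Step 1. The system.} Choose $\gamma_i\in C_c^\infty(i-1,i)$ with $\int\gamma_i^2=1$, for $i=1,2,4,5$. Write the state as $X=(y_1,y_2,z)$, and let
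\[
dX=\big[\sqrt\beta\,\gamma_1u+\gamma_5u_3e_3\big]ds+\big[\gamma_2e_1+\gamma_4y_2e_2\big]dW,\qquad h=k\big(z-a(y_1,y_2)\big).
\]
Here $k$ is given by \eqref{kappa}. The function $a\in C_b^\infty$ and the number $\beta>0$ are chosen below. The set $U\subset\R^3$ is a ball containing in its interior all control values used below.

The problem on $[4,5]$ is deterministic, and $V(4,\cdot)=\kappa(z-a)$. On $[1,4]$ the optimal control is zero. Put $g=e^{\mu\kappa}$. Let $\eta,\eta'$ be independent standard normal variables, and let $\Theta=e^{\eta'-1/2}$. Then
\begin{equation}\label{mix}
\begin{aligned}
e^{\mu V(s,y_1,y_2,z)}&=\E\,g\big(z-a(y_1,y_2\Theta)\big),\qquad s\in[2,3],\\
e^{\mu V(1,y_1,y_2,z)}&=\E\,g\big(z-a(y_1+\eta,y_2\Theta)\big).
\end{aligned}
\end{equation}
By Example 5.2 there is $c_0>0$ such that, uniformly in $z$,
\begin{equation}\label{sd}
2g(z)-g(z+r)-g(z-r)=c_0(r-|z|)^++O(r^2).
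\end{equation}

\noindent\emph{Step 2. Choice of $a$.} Since $\sum1/\psi(2^{-j})=\infty$, there are numbers $m_j\ge10$ with $m_j/\psi(2^{-j})\to\infty$ and $\sum1/m_j=\infty$. From now on we use only the large indices $j$ for which $m_j\le j^2$. The series still diverges.

Place consecutive arcs $I_j$ of length $1/m_j$ around $\R/\mathbb Z$. Every point lies in infinitely many of them. Choose smooth $1$-periodic functions $a_j$ with values in $[2^{-j-1},2^{-j/2}]$, equal to $2^{-j-1}$ on $I_j$ and to $2^{-j/2}$ outside the concentric arc of triple length. They can be chosen with $|a_j^{(l)}|\le C_lj^{2l}2^{-j/2}$, which is bounded in $j$.

Next choose intervals $H_j\subset(0,\infty)$ whose $1$-neighborhoods $H_j'$ are disjoint, with
\[
\Pb(\Theta\in H_j)=m_j2^{-j},\qquad\Pb(\Theta\in H'_j)\le2m_j2^{-j}.
\]
To see that this is possible, define $\theta_j$ by $\Pb(\Theta>\theta_j)=j^32^{-j}$. The interval $[\theta_j,\theta_{j+1}]$ has probability asymptotic to $j^32^{-j-1}$. The density on it is $O(j^32^{-j}\theta_j^{-1}\log\theta_j)=o(2^{-j})$, because $\log\theta_j$ is of order $\sqrt j$.

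Take cutoffs $0\le\chi_j\le1$ supported in $H'_j$, equal to $1$ on $H_j$, with derivatives bounded uniformly in $j$. Set
\[
a(y_1,y_2)=1-\sum_j\chi_j(y_2)\big(1-a_j(y_1)\big).
\]
Then $a>0$, and for $0<r<1$,
\begin{equation}\label{small}
\Pb\big(a(\eta,\Theta)\le r\big)\le\sum_j2m_j2^{-j}\,\Pb(a_j(\eta)\le r)\le C\!\!\sum_{2^{-j-1}\le r}\!\!2^{-j}+2\!\!\sum_{2^{-j/2}\le r}\!\!j^22^{-j}\le Cr.
\end{equation}

\noindent\emph{Step 3. The optimal trajectory.} Let $x_0=(0,1,0)$. By \eqref{mix}--\eqref{small}, the second differences of $e^{\mu V(1,\cdot)}$ at $x_0$ in the direction $z$ are $O(r^2)$. The same holds in the directions $y_1$ and $y_2$, since \eqref{mix} is a Gaussian convolution in $(y_1,\log y_2)$. Hence $D_x^{2,-}V(1,x_0)\neq\emptyset$. As $V$ is bounded, there are $\pi\in\R^3$ and $C_0>0$ with
\[
V(1,x')\ge V(1,x_0)+\langle\pi,x'-x_0\rangle-C_0|x'-x_0|^2\qquad\text{for all }x'.
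\]
Take $\beta<1/(2C_0)$ and $x=x_0+\beta\pi$. In the formula
\[
V(0,x)=\min_{x'}\big\{|x'-x|^2/(2\beta)+V(1,x')\big\},
\]
the unique minimizer is then $x_0$. Inserting the quadratic lower bound into this formula also gives $D_x^{2,-}V(0,x)\neq\emptyset$. The optimal control is interior, so $G_s$ is invertible for $s\ge1$. On $[2,3]$ the optimal state is $(\eta,1,0)$, with $\eta=\int\gamma_2\,dW$.

\medskip
\noindent\emph{Step 4. Completion of the proof.} There are infinitely many $j$ with $\eta\in I_j$ modulo $1$. For such $j$ take $r=2^{-j}$. By \eqref{mix} and \eqref{sd}, for $s\in[2,3]$,
\[
2e^{\mu V(s,\bar X_s)}-\sum_\pm e^{\mu V(s,\bar X_s\pm re_3)}\ge c_0\,m_j2^{-j}\,\frac r2-Cr^2=\Big(\frac{c_0m_j}2-C\Big)r^2.
\]
By convexity of the exponential, $2V(s,\bar X_s)-\sum_\pm V(s,\bar X_s\pm re_3)\ge c\,m_jr^2$ for large such $j$. Since $m_j/\psi(2^{-j})\to\infty$, the theorem follows. \qed

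\subsection{Proof of Theorem \ref{T3}}

We construct the data and the solution together, going backward in time. Steps 2--4 produce a single kink along a half-line, whose strength vanishes to infinite order at the endpoint. Steps 5 and 6 use small bursts of noise to prolong it into a dense curve. We first allow a terminal cost of linear growth, and remove it in Step 7. Points of the plane are written $x=(y,z)$.

\medskip
\noindent\emph{Step 1. Noise tangent to a kink.} For time-dependent vector fields $A,B$, acting as derivations in $x$, and a function $f$, put
\[
\mathcal E[v]=v_t+\tfrac12A^2v+\tfrac\mu2(Av)^2+Bv-\tfrac12|\nabla v|^2+f.
\]
This is the Bellman operator of \eqref{model} with $\sigma=A$, $b_0=B+\frac12\sigma_x\sigma$ and $f_0=f$. For smooth $S$ and $F$, the equality $\mathcal E[S+F]=\mathcal E[S-F]$ is equivalent to the linear equation
\begin{equation}\label{lin}
F_t+\tfrac12A^2F+\tilde BF=0,\qquad\tilde B:=B+\mu(AS)A-\nabla S.
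\end{equation}
When \eqref{lin} holds, a single smooth $f$ makes both $S+F$ and $S-F$ solutions.

\emph{Claim.} Suppose that $\mathcal E[S\pm F]=0$ and $F=\zeta a$, where $a,\zeta$ are smooth, $a\ge0$, $\nabla\zeta\ne0$ and $A\zeta=0$. Then $v=S-|F|$ is a viscosity solution of $\mathcal E[v]=0$.

Only points with $\zeta=0$ need checking. A test function $\varphi$ touching $v$ from below there also touches $S+F$ from below, so $\mathcal E[\varphi]\le0$. Suppose that $\varphi$ touches $v$ from above. Its space-time gradient is then a convex combination of those of $S\pm F$. The integral curve of $A$ through the point stays in $\{\zeta=0\}$, where $v=S=S\pm F$. Hence $A\varphi=A(S\pm F)$ and $A^2\varphi\ge A^2(S\pm F)$. The remaining terms of $\mathcal E$ are concave in the gradient, so $\mathcal E[\varphi]\ge0$. This proves the claim.

We shall also use the standard fact that a continuous function solving the equation on both sides of a time level solves it across that level.

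\medskip
\noindent\emph{Step 2. Three kinks from smooth data.} On $[2,3]$ take $A=0$, $B=\partial_y$ and $f=0$. The Hamiltonian is $H(p)=\langle p,e_1\rangle-\frac12|p|^2$. Let $\mathcal T$ be the triangle with vertices $p_1=(0,0)$, $p_2=(1,1)$, $p_3=(1,-1)$, and let
\[
v_0(x)=\min_i\langle p_i,x\rangle=\min(0,\,y-|z|).
\]
Let $h_0$ be the convolution of $v_0$ with a radial mollifier of small radius $\eps$. It is concave, satisfies $h_0\le v_0$, and has gradient in $C_b^\infty$. Put $h_0^*(p)=\sup_x[h_0(x)-\langle p,x\rangle]$. By Hopf's formula, the solution with terminal value $h_0$ is
\[
v(t,x)=\min_{p\in\mathcal T}\big\{\langle p,x\rangle+h_0^*(p)+(3-t)H(p)\big\}.
\]
For each $i$ there is a point $x_i$ with $|x_i|\le C\eps$ and $h_0(x_i)=\langle p_i,x_i\rangle$. Thus $h_0^*(p_i)=0$ and $h_0^*(p)\ge-C\eps\min_i|p-p_i|$. On the other hand, $H(p_i)=0$, so for a convex combination $p=\sum\lambda_ip_i$,
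\[
H(p)=\tfrac12\sum_{i<j}\lambda_i\lambda_j|p_i-p_j|^2\ge c\min_i|p-p_i|.
\]
For small $\eps$ we conclude that $v(2,\cdot)=v_0$ exactly. Also $h_0\le v\le v_0$ on $[2,3]$, so $v=0$ there when $y-|z|\ge1$.

\medskip
\noindent\emph{Step 3. Noise erases two kinks and prolongs the third.} For $\tau=2-t\in(0,1]$, take $A=\gamma(\tau)\partial_y$ with $\gamma=e^{-1/\tau}$, and keep $B=\partial_y$, $f=0$. Let $\Phi(\tau,\xi)$ be the viscosity solution, Lipschitz in $\xi$, of
\[
\Phi_\tau=\tfrac12\gamma^2\Phi_{\xi\xi}+\tfrac\mu2\gamma^2\Phi_\xi^2+\Phi_\xi-\Phi_\xi^2,\qquad\Phi(0,\xi)=\min(0,\xi).
\]
By comparison, $\Phi\le0$, $0\le\Phi_\xi\le1$, and $\Phi-\min(0,\xi)$ is bounded. By parabolic regularity \cite{LSU}, $\Phi$ is smooth for $\tau>0$, and its derivatives are bounded when $\tau$ is bounded away from $0$. The strong maximum principle gives $\Phi_\xi>0$ for $\tau>0$.

Both functions $\Phi(\tau,y\pm z)$ solve $\mathcal E=0$. Write them as $S^0\pm F^0$. Then $F^0=za$ with $a$ smooth and positive. By Step 1,
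\[
v=\Phi(\tau,y-|z|)=S^0-|F^0|
\]
continues the solution to $t<2$. Its kinks form the line $z=0$.

We need decay as $\xi\to+\infty$. Since $\Phi_\tau\ge\frac12\gamma^2\Phi_{\xi\xi}$ and $\int_0^\tau\gamma^2\le\gamma(\tau)^2$, comparison with the heat equation gives $|\Phi|\le e^{-\xi^2/(2\gamma^2)}$ for $\xi\ge0$. Fix $(\tau,\xi)$ with $\xi\ge2$ and put $\ell=\gamma(\tau)^2$. Consider
\[
(\theta,\eta)\longmapsto\ell^{-1}\Phi(\tau+\ell\theta,\xi+\ell\eta)\qquad\text{on }[-1,0]\times[-1,1].
\]
Its spatial derivative is bounded by $1$. Because $\ell\le e^{-2}\tau^2$, it solves a uniformly parabolic equation whose coefficients have uniformly bounded derivatives. Interior estimates bound all its derivatives of positive order near the origin. Interpolating with the bound on $|\Phi|$, we get
\begin{equation}\label{decay}
|\partial^\alpha\Phi(\tau,\xi)|\le C_\alpha\,e^{-c_\alpha\xi^2/\gamma(\tau)^2}\qquad\text{for }\xi\ge2\text{ and every multi-index }\alpha.
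\end{equation}

\noindent\emph{Step 4. Giving the kink an endpoint.} Work in the half-strip $\Sigma=\{y\ge3,\ |z|\le1\}$. By \eqref{decay}, $S^0$ and $F^0$ extend smoothly by zero to $t\ge2$ there. Choose an increasing diffeomorphism $\phi:(-\infty,6)\to\R$ with $\phi(y)=y$ for $y\le4$ and $\phi(y)=e^{1/(6-y)}$ near $6$.

Pull back the functions $S^0,F^0$ and the vector fields $A,\tilde B$ by $(y,z)\mapsto(\phi(y),z)$, and extend them by zero to $y\ge6$. Call the results $S^1,F^1,A^1,\tilde B^1$. They are smooth on $[1,3]\times\Sigma$. Indeed, $1/\phi'$ vanishes to infinite order at $6$, each derivative of $\phi$ is bounded near $6$ by a power of $\phi$, and \eqref{decay} holds. The linear equation in \eqref{lin} is preserved by the change of coordinates. Define
\[
B^1=\tilde B^1-\mu(A^1S^1)A^1+\nabla S^1.
\]

Let $\chi(z)$ be a cutoff equal to $1$ for $|z|\le\frac12$ and supported in $|z|<1$. In $\Sigma$, replace $(v,A,B)$ by
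\[
\chi\cdot(S^1-|F^1|,\,A^1,\,B^1)+(1-\chi)\cdot(v,A,B),
\]
and define $f$ there by requiring $\mathcal E[v]=0$ for $z\ne0$. By \eqref{lin}, the definitions on the two sides of $z=0$ are restrictions of one smooth function. Nothing has changed for $y\le4$, and $v$ is unchanged for $t\ge2$. So $A,B,f\in C_b^\infty$, and $v$ is a viscosity solution by Step 1. We set $S^1=S^0$ and $F^1=F^0$ for $y<3$.

Next we switch the noise off. Choose a smooth $\alpha(t)\in[0,1]$ that vanishes for $t\le\frac32$ and equals $1$ for $t\ge\frac74$. Put $\hat t=2-\int_t^2\alpha^2$. For $t\le2$, replace $(v,A,B)(t)$ by
\[
\big(v(\hat t),\ \ \alpha A(\hat t),\ \ \alpha^2B(\hat t)+(1-\alpha^2)\chi\nabla S^1(\hat t)\big).
\]
Near $z=0$ this multiplies every term of \eqref{lin} by $\alpha^2$. We may therefore again choose $f\in C_b^\infty$ so that $v$ is a solution.

We now have data $A,B,f\in C_b^\infty([1,3]\times\R^2)$ and a solution $v$, Lipschitz in $x$, with $v(3,\cdot)=h_0$ and $v-h_0$ bounded. With $\Gamma=\{z=0,\ y\le6\}$, they have the following properties.
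\begin{enumerate}
\item[(P1)] $A=0$ for $t$ near $1$.
\item[(P2)] $\Gamma$ is a properly embedded smooth closed half-line, with endpoint $o$. Every point of $\Gamma\setminus\{o\}$ is a kink of $v(1,\cdot)$. For $x\notin\Gamma$, the function $v$ is smooth near $(1,x)$.
\item[(P3)] Near $(1,o)$ we have $v=S-|F|$, with $S,F$ smooth and $\mathcal E[S\pm F]=0$. There are local coordinates $(\eta,\zeta)$ at $o$ in which $\Gamma=\{\zeta=0,\ \eta\le0\}$ and $F(1,\cdot)=\zeta a$. Here $a\ge0$, $a(\eta,0)>0$ for $\eta<0$, and $a=0$ for $\eta\ge0$.
\end{enumerate}

\noindent\emph{Step 5. Prolonging the kink.} Suppose that (P1)--(P3) hold. Let $\Gamma'$ be a smooth embedded half-line obtained by attaching a compact arc to $\Gamma$ at $o$. We show that an arbitrarily small change of the data in $C_b^\infty$ gives (P1)--(P3) for $\Gamma'$.

Extend the coordinates $(\eta,\zeta)$ to a thin tube $(-2\ell,3)\times(-2\ell,2\ell)$ in which the new arc is $[0,2]\times\{0\}$. Take $\ell$ so small that the closed tube meets $\Gamma$ only along its axis, within the neighborhood given by (P3). For $t$ near $1$, equation \eqref{lin} is the transport equation $F_t+\tilde BF=0$. So $S$ and $F$ extend smoothly to the whole tube, for such $t$, by setting $S=v$ and $F=0$ beyond $o$.

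Transport the coordinates by the flow of $\tilde B$ during a short interval $[1,1+\delta]$ on which $A=0$. In these moving coordinates, $\partial_t+\tilde B$ becomes $\partial_t$, and $F=\zeta a(\eta,\zeta)$.

Choose a nonzero $g\in C_c^\infty(1,1+\delta)$. Choose a smooth $\omega(\eta,\zeta)\ge0$ that is positive exactly on $(-\ell,2)\times(-\ell,\ell)$. Put $\hat A=\eps g(t)\,\omega\,\partial_\eta$, and solve, in the moving coordinates,
\[
\hat a_t+\tfrac12\hat A^2\hat a=0,\qquad\hat a(1+\delta,\cdot)=a.
\]
Explicitly, $\hat a(t,\cdot)$ is the average of $a$ along the flow of $\omega\partial_\eta$, run for a centered Gaussian time of variance $\eps^2\int_t^{1+\delta}g^2$. It is smooth and nonnegative, equals $a$ where $\omega=0$, and tends to $a$ in $C^\infty$ as $\eps\to0$. Since $(-\ell,2)\times\{0\}$ is a single orbit,
\[
\hat a(1,\eta,0)>0\quad\text{for }\eta<2,\qquad\hat a=0\quad\text{for }\eta\ge2.
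\]
With $\hat F=\zeta\hat a$, define in the tube
\begin{gather*}
v'=S-|\hat F|,\qquad A'=\hat A,\qquad B'=B-\mu(\hat AS)\hat A,\\
f'=f-\tfrac12\hat A^2S+\tfrac\mu2(\hat AS)^2-\tfrac\mu2(\hat A\hat F)^2+\tfrac12\big(|\nabla\hat F|^2-|\nabla F|^2\big),
\end{gather*}
and change nothing outside the tube or after time $1+\delta$. The field $\tilde B$ is unchanged, so $\hat F$ solves \eqref{lin} for the new data. The choice of $f'$ then gives $\mathcal E'[S\pm\hat F]=0$. By Step 1, $v'$ is a solution, and (P1)--(P3) hold for $\Gamma'$.

As $\eps\to0$, the new data tend to the old data in $C_b^\infty$. Moreover, $v'-v=-|\zeta|(\hat a-a)$ tends to zero uniformly and in Lipschitz norm, and its second derivatives off $\{\zeta=0\}$ tend to zero uniformly.

\medskip
\noindent\emph{Step 6. Iteration.} Start from the solution $v_1$ and the curve $\Gamma_1$ of Step 4, and apply Step 5 repeatedly to obtain $v_k$ and $\Gamma_k$. Write $w_k=v_k(1,\cdot)$ and $\Delta_k=\Delta_{w_k}$.

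We also choose nested closed discs $O_k$, disjoint from $\Gamma_k$, and radii $0<r_j,r'_j\le2^{-j}$, such that for all $x\in O_k$,
\begin{equation}\label{ind}
\|\nabla^2w_k(x)\|<1,\qquad\sup_{0<r\le1/8}\Delta_k(x,r)<4,\qquad\Delta_k(x,r_j)>2,\quad\Delta_k(x,r'_j)<1\quad(j<k).
\end{equation}
Here $\|\cdot\|$ is the operator norm. Since $w_1=0$ on $\{y\ge6,\ |z|\le\frac12\}$, a small disc about $(7,0)$ serves as $O_1$.

Fix a countable base of open discs of $\R^2$. At stage $k$, choose a point $x_k\notin\Gamma_k$ in the $k$-th disc of this base. The complement of $\Gamma_k$ is connected. Hence we can prolong $\Gamma_k$ by an arc whose interior contains both $x_k$ and the center $c_k$ of $O_k$.

Fix $\rho\le\min(2^{-k},\frac18)$ smaller than a third of the radius of $O_k$. Take a segment $[c_k,c'_k]$ of length less than $\rho$ that meets $\Gamma_{k+1}$ only at $c_k$. The function
\[
x\longmapsto\sup_{0<r\le\rho}\Delta_{k+1}(x,r)
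\]
is continuous on $(c_k,c'_k]$. It tends to $\infty$ at the kink $c_k$. At $c'_k$ it is less than $2$, provided the parameter $\eps$ of Step 5 is small. Hence it equals $3$ at some point $x$ of $(c_k,c'_k]$.

For small $\eps$ we also have $\|\nabla^2w_{k+1}\|<1$ on $O_k\setminus\Gamma_{k+1}$. Likewise, the inequalities in \eqref{ind} for the old radii and for $r\in[\rho,\frac18]$ persist on $O_k$. Choose $r_k,r'_k\le\rho$ with $\Delta_{k+1}(x,r_k)>2$ and $\Delta_{k+1}(x,r'_k)<1$. Then \eqref{ind} holds at level $k+1$ on a small disc $O_{k+1}$ about $x$.

Finally, let $\lambda_j=\lim_{r\to0}r\Delta_{j+1}(x_j,r)>0$ be the strength of the kink at $x_j$. At stage $k$ we take $\eps$ so small that, in addition,
\begin{itemize}
\item the data change by at most $2^{-k}$ in $C^k$;
\item the supremum and Lipschitz norms of $v_{k+1}-v_k$ are at most $2^{-k-2}\min(1,\lambda_1,\dots,\lambda_{k-1})$.
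\end{itemize}
Then the data converge in $C_b^\infty([1,3]\times\R^2)$. The functions $v_k$ converge uniformly to a viscosity solution $v$ of the limit equation, and $v$ is Lipschitz in $x$.

Put $w=v(1,\cdot)$. We have $\liminf_{r\to0}r\Delta_w(x_j,r)\ge\lambda_j/2$. So every $x_j$ is a kink of $w$, and these points are dense. At a point $x_*\in\bigcap_kO_k$,
\begin{equation}\label{osc}
\sup_{r\le1/8}\Delta_w(x_*,r)\le4,\qquad\liminf_{r\to0}\Delta_w(x_*,r)\le1,\qquad\limsup_{r\to0}\Delta_w(x_*,r)\ge2.
\end{equation}

\noindent\emph{Step 7. Completion of the proof.} The bounded function $v-h_0$ vanishes at $t=3$. It solves an equation of the same form, with the same $A$ and with $B,f$ replaced by
\[
B+\mu(Ah_0)A-\nabla h_0,\qquad f+\tfrac12A^2h_0+\tfrac\mu2(Ah_0)^2+Bh_0-\tfrac12|\nabla h_0|^2.
\]
These belong to $C_b^\infty$. By (P1), the limit field $A$ vanishes to infinite order at $t=1$. Extend $A$ by zero to $[0,1]$, and extend the other data arbitrarily in $C_b^\infty$. This defines $b_0,\sigma,f_0$.

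If the radius of $U$ exceeds the Lipschitz constant of $v-h_0$, Lemma \ref{dpp} gives $V=v-h_0$ on $[1,3]$. Thus $V(1,\cdot)$ is semiconcave and has dense kinks. By \eqref{osc}, it has a nonempty subjet at $x_*$ but is not twice differentiable there.

On $[0,1]$ the problem is deterministic, with terminal cost $V(1,\cdot)$. The Lipschitz constant of $V$ is bounded there independently of $U$, and we take the radius of $U$ larger than this bound. Every minimizer, together with its costate $p_s\in D_x^{1,+}V(s,X_s)$, follows the smooth Hamiltonian flow, and $\dot X=b_0-p$. It extends to an optimal trajectory on the rest of the horizon by Lemma \ref{dpp}. By semiconcavity, two minimizers satisfy $\frac d{ds}|X-X'|^2\ge-C|X-X'|^2$, so
\begin{equation}\label{expand}
|X_1-X'_1|\ge c\,|X_s-X'_s|.
\end{equation}

\emph{Proof of (i).} Suppose that $V(s,\cdot)$ is differentiable on a nonempty open set, with $s<1$. Being semiconcave, it is $C^1$ there. The map $X_s\mapsto X_1$ is then continuous on this set, and it is injective by \eqref{expand}. Its image is open by invariance of domain. By Theorem \ref{T1}, $V(1,\cdot)$ has no kink in this image. This contradicts Step 6.

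\emph{Proof of (ii).} Choose $\varphi\in C_b^\infty$ with $\varphi\le V(1,\cdot)$ and equality at $x_*$. For $t$ close to $1$, the method of characteristics gives a classical solution on $[t,1]$ with terminal value $\varphi$. Its characteristic $\bar X$ ending at $x_*$ is admissible and minimizes the cost with terminal cost $\varphi$. It therefore also minimizes the cost with terminal cost $V(1,\cdot)$. Continue it optimally from $(1,x_*)$, and put $p_*=V_x(1,x_*)$.

Suppose that $V(s,\cdot)$ is twice differentiable at $\bar X_s$ for some $s\in[t,1)$. A minimizer from $(s,\bar X_s+\xi)$ then has initial costate $p_s+\Pi\xi+o(|\xi|)$. Since the Hamiltonian flow is smooth, its state and costate at time $1$ are
\[
x_*+Q_1\xi+o(|\xi|),\qquad p_*+Q_2\xi+o(|\xi|),
\]
for fixed matrices $Q_1,Q_2$. By \eqref{expand}, $Q_1$ is invertible.

The rescaled functions $r^{-2}[V(1,x_*+r\,\cdot)-V(1,x_*)-r\langle p_*,\cdot\rangle]$ are uniformly semiconcave and, by \eqref{osc}, locally uniformly bounded. Any locally uniform limit $g$ as $r\to0$ satisfies $g(0)=0$ and $Q_2\xi\in D^{1,+}g(Q_1\xi)$ for every $\xi$. Hence $\nabla g(\eta)=Q_2Q_1^{-1}\eta$ almost everywhere. So $g$ is a quadratic form that does not depend on the subsequence. Thus $V(1,\cdot)$ is twice differentiable at $x_*$, contradicting \eqref{osc}. \qed

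\end{document}
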